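# SHORT INCREMENTS OF THE RENEWAL FUNCTION: MINIMAX RATES AND COMPUTATIONAL LIMITS FOR BOUNDED DENSITIES ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

□ *The mean number of renewals in a slot $(t,t+h]$, divided by $h$, is estimated from $l$ independent interarrival times. Their density is bounded and vanishes outside $[0,1]$, but it need not be smooth. For every fixed $t>0$ we find the minimax risk up to constant factors, for all $l$ and all small $h$. The sample size needed for a fixed small error has the order $h^{-1}$ if $t<1$, $h^{-1/2}$ if $1\le t<2$, and only $\ln(1/h)$ if $t\ge2$. The last order is attained by a new estimate, whereas Frees' estimate and the empirical renewal function need a power of $1/h$. This saving has a computational price. Every one-pass estimate with $o(\ln^2(1/h))$ bits of memory needs at least $h^{-1+o(1)}$ observations, so that the histogram-type estimate of Markovich and Krieger has the optimal exponent among such estimates. For rational $t\ge2$, a sufficiently accurate estimate with running time polynomial in $\ln(1/h)$ would solve a worst-case lattice problem.*

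**Keywords** Limited memory; Minimax risk; Nonparametric estimate; Renewal function; $U$-statistic.

**Mathematics Subject Classification** 62G05; 60K05; 62C20; 68Q17.

## 1. INTRODUCTION

In teletraffic and reliability one often has to predict the number of events in a prescribed time slot. In a renewal model its mean is an increment of the renewal function (rf). Let $\tau_1,\tau_2,\dots$ be i.i.d. interarrival times with probability density function (pdf) $f$, and let $t_n=\tau_1+\dots+\tau_n$. The rf is $H(t)=\sum_{n\ge1}\mathbb P\{t_n\le t\}$. We call

$$\lambda=\lambda(f)=\frac{H(t+h)-H(t)}{h}=\sum_{n=1}^\infty\lambda_n,\qquad \lambda_n=\frac1h\int_t^{t+h}f^{*n}(y)\,dy, \tag{1}$$

the *load* of the slot $(t,t+h]$. It has to be estimated from the sample $\tau_1,\dots,\tau_l$.

Three nonparametric estimates of the rf are relevant here. Frees[4] averages over all subsets $I\subset\{1,\dots,l\}$ of each size $n\le k$:

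$$H_l(t,k)=\sum_{n=1}^k\binom ln^{-1}\sum_{|I|=n}\mathbf 1\Big\{\sum_{i\in I}\tau_i\le t\Big\}. \tag{2}$$

Grübel and Pitts[9] study the empirical rf, that is, the rf of the empirical distribution. Both estimates are expensive to compute. Markovich and Krieger[12] therefore use only disjoint blocks of adjacent observations, which gives the histogram-type estimate

$$\widetilde H(t,k,l)=\sum_{n=1}^k\frac1{\lfloor l/n\rfloor}\sum_{j=1}^{\lfloor l/n\rfloor}\mathbf 1\{t_{jn}-t_{(j-1)n}\le t\},\qquad t_0=0. \tag{3}$$

They propose to make up for the lost accuracy by a suitable $k$ and by more data. Each of the three estimates yields an estimate of the load by (1).

This proposal raises two questions. How many observations does the load require? And how many more does a cheap computation require? Limit theorems for $H$ at fixed times do not answer them, since an error of order $l^{-1/2}$ in $H$ may be much larger than the increment over a short slot.

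Under smoothness assumptions, the pdf of a sum can be estimated at the rate $l^{-1/2}$ by kernel methods (Refs.[5,8,17]). We assume no smoothness. Thus $f$ may have structure on the scale of the slot, as happens when the interarrival times cluster near the ticks of an unknown clock. The slot cannot then be replaced by a longer one.

We answer both questions for bounded pdfs on $[0,1]$, fixed $t$ and small $h$. The main result gives the order of the minimax risk as a function of both $l$ and $h$. For $t\ge2$ it shows that about $\ln(1/h)$ observations are necessary and sufficient for a fixed small error. Frees' estimate needs exponentially more, although each of its terms is unbiased with minimum variance, and so does the empirical rf. The estimate (3) needs about $1/h$ observations. We prove that no one-pass method with $o(\ln^2(1/h))$ bits of memory has a better exponent.

Several of the tools have predecessors. Thresholding of the empirical characteristic function is used in Ref.[3], and our threshold is of the kind used for sparse Gaussian vectors in Ref.[2]. That a triple convolution is governed by the large Fourier coefficients is classical in additive number theory (Ref.[16]). Our rate for $1\le t<2$ is the analogue of the rate for quadratic functionals (Ref.[1]). For the minimax lower bound we construct a pdf by adding random waves one after another and stopping pointwise. This keeps the pdf bounded without a logarithmic loss.

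Memory bounds of the type needed here go back to Raz[14] and were developed in Refs.[6,7]. For learning parities, a trade-off of the same cube-root form as ours is given in Ref.[13]. We need a testing version for trigonometric pdfs and prove it in full. Our statement on running time is a reduction from a theorem of Regev[15].

Section 2 introduces the new estimate and states the minimax theorem. Section 3 treats limited memory and limited running time. Section 4 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. FILTERED ESTIMATE OF THE LOAD

We fix $t>0$ and $A\ge2$ and assume $0<h\le1$. Let $\mathcal F$ be the class of pdfs that vanish outside $[0,1]$ and are bounded by $A$. The *risk* of an estimate and the *minimax risk* are

$$r(\hat\lambda)=\sup_{f\in\mathcal F}\big(\mathbb E(\hat\lambda-\lambda(f))^2\big)^{1/2},\qquad R(l,h)=\inf_{\hat\lambda}r(\hat\lambda).$$

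Put $m=\lfloor t\rfloor+1$. For $f\in\mathcal F$ the first arrival that can fall into the slot is the $m$th one, so $\lambda_n=0$ for $n<m$. Unless stated otherwise, the positive constants $c,C,h_0,\varepsilon_0$ depend only on $t$ and $A$. The values of $c$ and $C$ may change from line to line.

Let $\gamma=4A$ and $z=\gamma+\mathrm i\xi$ for $\xi\in\mathbb R$. Define

$$\varphi(\xi)=\mathbb Ee^{-z\tau_1},\qquad K(\xi)=\frac1h\int_t^{t+h}e^{zy}dy,\qquad \kappa_S(x)=\frac1{2\pi}\int_SK(\xi)e^{-zx}d\xi,$$

where $S$ is a bounded symmetric Borel set. For $S=\mathbb R$ we put $\kappa_S=h^{-1}\mathbf 1_{(t,t+h]}$, in agreement with Fourier inversion. This is the kernel used by Frees' estimate. The new estimate keeps only those frequencies of this kernel at which the data show that $\varphi$ is large.

Let $l\ge2$ and

$$l'=\lfloor l/2\rfloor,\qquad L=\ln\Big(e+\frac1{l^2h}\Big),\qquad \sigma=2\sqrt{L/l'}.$$

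The first $l'$ observations select the frequencies:

$$\hat\varphi(\xi)=\frac1{l'}\sum_{i=1}^{l'}e^{-z\tau_i},\qquad S=\{\xi:\ |\xi|\le l/h,\ |\hat\varphi(\xi)|>2\sigma\}.$$

For an integer $\nu\ge3$, the *filtered estimate* of $\lambda^{(\nu)}=\sum_{n\ge\nu}\lambda_n$ is

$$\hat\lambda^{(\nu)}=\sum_{n=\nu}^{\lfloor l/4\rfloor}U_n,\qquad U_n=\binom{l'}n^{-1}\sum_{|I|=n}\kappa_S\Big(\sum_{i\in I}\tau_i\Big), \tag{4}$$

where $I\subset\{l'+1,\dots,2l'\}$. It is defined as zero if $l<4\nu$.

The subsets need not be enumerated. At each frequency their sum is an elementary symmetric polynomial in the numbers $e^{-z\tau_i}$, and all these polynomials are obtained recursively in $O(l^2)$ operations.

### 2.1. Accuracy of the Filtered Estimate

The upper bound needs no condition on the support or the tail.

**Theorem 2.1.1.** *Let $f\le A$ be any pdf on $[0,\infty)$ and let $\nu\ge3$. Then, for all $l\ge1$ and $0<h\le1$,*

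$$\big(\mathbb E(\hat\lambda^{(\nu)}-\lambda^{(\nu)})^2\big)^{1/2}\le C\Big(l^{-1/2}+(L/l)^{(\nu-2)/2}\Big),$$

*where $C$ depends only on $t$, $A$ and $\nu$.*

For $f\in\mathcal F$ and $t\ge2$ we take $\nu=m$, so that $\lambda^{(\nu)}=\lambda$. For a pdf with unbounded support, the choice $\nu=3$ omits only $\lambda_1+\lambda_2\le3\sup_{x\ge t/2}f(x)$.

Since $h$ enters through its logarithm, it may be taken extremely small. This gives the parametric rate for the renewal density under logarithmic regularity alone.

**Corollary 2.1.1.** *Let $t\ge3$ and $f\in\mathcal F$, and suppose that $\int|f(x+\delta)-f(x)|dx\le B/\ln(1/\delta)$ for $0<\delta<1$. With $h=e^{-\sqrt l}$,*

$$\big(\mathbb E(\hat\lambda^{(m)}-H'(t))^2\big)^{1/2}\le C(1+B)\,l^{-1/2}.$$

### 2.2. The Minimax Risk

Define

$$\rho=\begin{cases}(lh)^{-1/2},&0<t<1,\\ (l^2h)^{-1/2},&1\le t<2,\\ \left(\dfrac1l\ln\Big(e+\dfrac1{l^2h}\Big)\right)^{(\lfloor t\rfloor-1)/2},&t\ge2.\end{cases}$$

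**Theorem 2.2.1.** *For every fixed $t>0$ and $A\ge2$, the minimax risk over $\mathcal F$ satisfies*

$$c\min\{1,\ l^{-1/2}+\rho\}\le R(l,h)\le C\min\{1,\ l^{-1/2}+\rho\}$$

*for all $l\ge1$ and $0<h\le h_0$. The risk $C(l^{-1/2}+\rho)$ is attained by Frees' estimate with $k=\lfloor l/2\rfloor$ if $t<2$, and by the filtered estimate $\hat\lambda^{(m)}$ if $t\ge2$.*

**Corollary 2.2.1.** *Fix $0<\varepsilon\le\varepsilon_0$ and let $h\to0$. Up to factors depending on $t$, $A$ and $\varepsilon$, the sample size needed for risk at most $\varepsilon$ over $\mathcal F$ is*

(a) *$h^{-1}$, $h^{-1/2}$ or $\ln(1/h)$ for the best estimate, according as $t<1$, $1\le t<2$ or $t\ge2$;*

(b) *$h^{-1/m}$ for Frees' estimate with the best nonrandom $k$, and at least $h^{-1/m}$ for the empirical rf;*

(c) *$h^{-1}$ for the histogram-type estimate with the best $k$, even if $k$ may depend on the data.*

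## 3. ESTIMATION WITH LIMITED RESOURCES

### 3.1. Limited Memory

The estimate (3) can be updated as the events arrive, and old observations can be discarded. We consider all estimates with this property.

An *on-line estimate with $s$ bits* is a function of the last of the states

$$V_0=\text{const},\qquad V_i=\Phi_i(V_{i-1},\tau_i),\quad i=1,\dots,l,$$

each of which takes at most $2^s$ values. The maps $\Phi_i$ and the output map are arbitrary measurable maps. They may depend on $t,h,l$ and on a random element independent of the sample. The current observation is seen exactly, and the number of operations is not restricted.

**Theorem 3.1.1.** *Fix $t>0$ and $0<\varepsilon\le\varepsilon_0$, and let $h$ be sufficiently small. The risk is taken over $\mathcal F$, and $C_\varepsilon$ depends on $t$, $A$ and $\varepsilon$.*

(a) *If $s\ge\log_2(1/h)$, every on-line estimate with $s$ bits and risk at most $\varepsilon$ has*

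$$l\ge h^{-1}\exp\big(-C(s\ln(1/h))^{1/3}\big).$$

(b) *The histogram-type estimate, applied to rounded observations, attains risk $\varepsilon$ with $l\le C_\varepsilon/h$ and $s\le C_\varepsilon\ln(1/h)$.*

(c) *If $t\ge2$, risk $\varepsilon$ is attained on-line with $l\le C_\varepsilon\ln(1/h)$ and $s\le C_\varepsilon\ln^2(1/h)$.*

Thus the exponent of (3) cannot be improved as long as $s=o(\ln^2(1/h))$. For $t\ge2$, a sufficiently large multiple of $\ln^2(1/h)$ bits reduces the sample size to a logarithm. Table 1 compares the results.

**TABLE 1** Order of the sample size for a fixed small risk over $\mathcal F$ as $h\to0$

| Estimate | $0<t<1$ | $1\le t<2$ | $t\ge2$ |
|---|---|---|---|
| Best possible | $h^{-1}$ | $h^{-1/2}$ | $\ln(1/h)$ |
| Frees | $h^{-1}$ | $h^{-1/2}$ | $h^{-1/m}$ |
| Histogram-type | $h^{-1}$ | $h^{-1}$ | $h^{-1}$ |
| Best on-line, $C_\varepsilon\ln(1/h)\le s=o(\ln^2(1/h))$ | $h^{-1}$ | $h^{-1+o(1)}$ | $h^{-1+o(1)}$ |

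### 3.2. Limited Running Time

The filtered estimate uses few observations, but it scans a frequency range of length at least $1/h$. One may ask whether the running time can also be polynomial in $\ln(1/h)$.

The *$4\sqrt d$-unique shortest vector problem* asks for a shortest nonzero vector of a $d$-dimensional lattice, given that all lattice vectors not parallel to it are at least $4\sqrt d$ times longer. Its hardness is a standard assumption in cryptography. As in Ref.[15], real observations are read to polynomially many digits.

**Theorem 3.2.1.** *Let $t\ge2$ be rational. Suppose that a randomized algorithm has risk at most $\varepsilon_0$ over $\mathcal F$ for all small $h$ of the form $2^{-j}$, and that its sample size and running time are polynomial in $\ln(1/h)$. Then the $4\sqrt d$-unique shortest vector problem can be solved in randomized polynomial time.*

## 4. CONCLUSIONS AND DISCUSSION

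For bounded pdfs on $[0,1]$, the minimax risk of the load in a short slot at a fixed time is now known up to constants. For $t\ge2$, using all combinations of the observations is far from optimal, and filtering the kernel of Frees' estimate saves exponentially many observations. The exchange of data for computation proposed in Ref.[12] is nevertheless unavoidable in this problem. With memory comparable to that of (3), no one-pass method has a better exponent.

The results have some limits. The constants depend on $t$, and $\varepsilon_0$ becomes small when $t$ is large. The least favourable pdfs oscillate rapidly, so the lower bounds do not apply to a fixed class of smooth pdfs. For heavy-tailed pdfs, Theorem 2.1.1 covers the arrivals from the third one onward. Theorem 3.1.1 does not determine the exponent within the transition range $s\asymp\ln^2(1/h)$. Finally, Theorem 3.2.1 excludes fast algorithms only if the lattice problem is hard. All other results are unconditional.

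## APPENDIX

If $g_1,\dots,g_n$ vanish on the negative axis and $|g_j|\le A_j$, then

$$|g_1*\dots*g_n(y)|\le A_1\cdots A_n\frac{y^{n-1}}{(n-1)!},\qquad y\ge0. \tag{5}$$

In particular, every pdf $f\le A$ satisfies

$$f^{*n}(y)\le A4^{1-n}e^{\gamma y},\qquad \lambda_n\le C4^{-n},\qquad\lambda\le C. \tag{6}$$

Direct integration and Plancherel's theorem give

$$|\varphi|\le\frac14,\quad\int|\varphi|^2\le2\pi A,\quad |K(\xi)|\le C\min\Big\{1,\frac1{h|\xi|}\Big\},\quad\int|K|^2\le\frac Ch. \tag{7}$$

**Lemma A.1.** *Let $f\le A$, and let $S$ be a nonrandom bounded symmetric set or $S=\mathbb R$. Let $U_n$ be formed as in (4) from $l'$ observations, and let $1\le\nu\le k\le l'/2$. Then, with $C=C(t,A,\nu)$,*

$$\mathbb EU_n=\frac1{2\pi}\int_SK\varphi^n,\qquad \operatorname{var}\Big(\sum_{n=\nu}^kU_n\Big)\le C\Big(\frac1{l'}+\frac1{l'^{\,\nu}}\int_S|K|^2\Big).$$

*Proof.* The formula for the mean is Parseval's identity. By Hoeffding's formula (Ref.[10]),

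$$\operatorname{var}U_n=\sum_{j=1}^n\mathbb P\{|I\cap I'|=j\}\,\zeta_j,\qquad\zeta_j=\operatorname{var}\mathbb E(\kappa_S(t_n)\mid\tau_1,\dots,\tau_j),$$

where $I,I'$ are independent uniform $n$-subsets. The $\zeta_j$ increase with $j$, and $\zeta_0=0$. Therefore

$$\operatorname{var}U_n\le\frac{n^2}{l'}\zeta_{n-1}+\binom{l'}n^{-1}\zeta_n.$$

By (6) and Plancherel's theorem,

$$\zeta_n\le C4^{-n}\int_0^\infty\kappa_S(x)^2e^{2\gamma x}dx\le C4^{-n}\int_S|K|^2.$$

The function $x\mapsto\mathbb E\kappa_S(x+\tau_1)$ has the same form as $\kappa_S$, with $K\varphi$ in place of $K$. Hence $\zeta_{n-1}\le C4^{-n}\int|K\varphi|^2\le C4^{-n}$. Finally, $\binom{l'}n\ge\binom{l'}\nu\ge(l'/\nu)^\nu$ for $\nu\le n\le l'/2$. Adding the standard deviations proves the lemma. ∎

*Proof of Theorem* 2.1.1. By (6) we may assume $l\ge4\nu$. Hoeffding's inequality (Ref.[11]), applied to the real and imaginary parts, gives for each $\xi$

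$$\mathbb P\{|\hat\varphi(\xi)-\varphi(\xi)|\ge x\}\le4e^{-l'x^2/4}. \tag{8}$$

If $|\varphi(\xi)|\le\sigma$, it follows that $\mathbb P\{\xi\in S\}\le4e^{-L}\le4l^2h$. The remaining $\xi$ form a set of measure at most $2\pi A/\sigma^2\le Cl$. By (7),

$$\mathbb E\int_S|K|^2\le Cl+4l^2h\int|K|^2\le Cl^2.$$

Condition on the first $l'$ observations. By Lemma A.1, the expected conditional variance of (4) is at most $C(l^{-1}+l^{2-\nu})\le C/l$.

The modulus of the conditional bias is at most

$$C\int_{\mathbb R\setminus S}|K||\varphi|^\nu+C4^{-\lfloor l/4\rfloor}.$$

By (7), the frequencies $|\xi|>l/h$ contribute at most $C/l$. At all other frequencies outside $S$ we have $|\varphi|\le2\sigma+|\hat\varphi-\varphi|$, so their contribution is at most

$$C\int|\varphi|^2\big(2\sigma+|\hat\varphi-\varphi|\big)^{\nu-2}d\xi.$$

By (8), $\mathbb E|\hat\varphi(\xi)-\varphi(\xi)|^{2(\nu-2)}\le C\sigma^{2(\nu-2)}$ uniformly in $\xi$. Minkowski's integral inequality and (7) now bound the root mean square of the last display by $C\sigma^{\nu-2}$. ∎

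*Proof of Corollary* 2.1.1. Here $L\le2\sqrt l$ and $m\ge4$, so the bound of Theorem 2.1.1 is at most $Cl^{-1/2}$. On $(1,\infty)$ we have $H'=f*\sum_{n\ge1}f^{*n}$, and the sum is bounded on $[0,t+1]$ by (6). Thus $|H'(t+\delta)-H'(t)|\le CB/\ln(1/\delta)$ for $0<\delta\le h$. Averaging over $\delta$ gives $|\lambda-H'(t)|\le CBl^{-1/2}$. ∎

For the lower bounds we write $\|P-P'\|=\sup_E|P(E)-P'(E)|$. This distance is at most half the square root of the $\chi^2$-divergence. We use the following form of Le Cam's argument.

**Lemma A.2.** *Let $g\in\mathcal F$, and let $f$ be a random element of $\mathcal F$ such that $|\lambda(f)-\lambda(g)|\ge\Delta$ with probability at least $3/4$. Suppose that the law of $\hat\lambda$ under $g$ and its mixture law under $f$ are at distance at most $1/4$. Then $r(\hat\lambda)\ge\Delta/4$.*

*Proof.* Otherwise, by Chebyshev's inequality, the event $|\hat\lambda-\lambda(g)|<\Delta/2$ has probability greater than $3/4$ under $g$ and at most $1/2$ under the mixture. ∎

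For nonrandom $f$, the condition on the distance holds if $\int(f-g)^2/g\le1/(8l)$, because $e^{1/8}-1<1/4$.

Let $u=\mathbf 1_{[0,1]}$. Since $0<t<m$, there is $c_0\in(0,1/2]$ such that $u^{*m}\ge2c_0$ on $[t,t+h_0]$ when $h_0$ is small. Put

$$\eta_0=c_0/4,\qquad c_1=c_02^{-m-1},\qquad M=\lfloor1/(12h)\rfloor,\qquad\Omega=\{1,3,\dots,2M-1\},$$

$$\psi_\omega(x)=u(x)\cos\big(2\pi\omega(x-t/m)\big),\qquad\omega\in\Omega.$$

These functions have integral zero and are pairwise orthogonal. Below, $\omega$ is uniform on $\Omega$, so that $\|\mathbb E\psi_\omega\|_2\le M^{-1/2}$. The next two lemmas show that one random wave raises the load but is hard to detect.

**Lemma A.3.** *Let $0\le g\le2u$, $0\le a\le u$ and $0<\eta\le\eta_0$. With $\lambda(\cdot)$ given by the series (1),*

$$\lambda(g+\eta a\psi_\omega)-\lambda(g)=D_\omega+r_\omega,\qquad\mathbb E|r_\omega|\le C\eta M^{-1/2},$$

*where $D_\omega\ge c_1\eta^m$ for all $\omega$ if $a^{*m}\ge c_0$ on $(t,t+h]$.*

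*Proof.* Write $g+\eta a\psi_\omega=g_{-1}+g_0+g_1$, where

$$g_j(x)=b_j(x)e^{2\pi\mathrm ij\omega(x-t/m)},\qquad b_0=g,\quad b_{\pm1}=\eta a/2.$$

Expand the $n$th convolution power into $3^n$ terms. The terms $g_0^{*n}$ give $\lambda(g)$. The terms $g_{\pm1}^{*n}$ give

$$D_\omega=2\sum_{n\ge m}\Big(\frac\eta2\Big)^n\frac1h\int_t^{t+h}a^{*n}(y)\cos\big(2\pi\omega(y-nt/m)\big)dy.$$

For $n=m$ the cosine is at least $1/2$, since $2\pi\omega h\le\pi/3$. Also $a^{*n}\le1$ for all $n$. Under the condition on $a$ we get $D_\omega\ge(\eta/2)^m(c_0-2\eta)\ge c_1\eta^m$.

Every other term contains two factors $g_j,g_{j'}$ with $j\ne j'$, and

$$|g_j*g_{j'}(y)|=\Big|\int_0^1b_j(x)b_{j'}(y-x)e^{2\pi\mathrm i(j-j')\omega x}dx\Big|.$$

The product $b_j(x)b_{j'}(y-x)$ is at most $\eta$. By Bessel's inequality, $\mathbb E|g_j*g_{j'}(y)|\le\eta M^{-1/2}$ for every $y$. The remaining factors have modulus at most $2u$. By (5),

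$$\mathbb E|r_\omega|\le\eta M^{-1/2}\sum_{n\ge2}3^n\frac{(2(t+1))^{n-2}}{(n-2)!}\le C\eta M^{-1/2}.\qquad∎$$

**Lemma A.4.** *Let $g\ge u/4$ and all $f_\omega=g+\eta a\psi_\omega$ be pdfs on $[0,1]$, where $0\le a\le u$ and $\eta>0$. Then*

$$\|\mathbb Ef_\omega^{\otimes l}-g^{\otimes l}\|\le e^{2l\eta^2}M^{-1/2}.$$

*Proof.* Let $\omega'$ be an independent copy of $\omega$. The $\chi^2$-divergence equals $\mathbb E(1+G)^l-1$, where

$$G=\eta^2\int_0^1\frac{a^2}g\psi_\omega\psi_{\omega'}\ge-1.$$

We have $|G|\le4\eta^2$ and $\mathbb EG\le4\eta^2\|\mathbb E\psi_\omega\|_2^2\le4\eta^2/M$. Bessel's inequality in $\omega$, for fixed $\omega'$, gives $\mathbb EG^2\le16\eta^4/M$. With $v=4l\eta^2$,

$$(1+G)^l\le e^{lG}\le1+lG+l^2G^2\,\frac{e^v-1-v}{v^2}.$$

Hence the divergence is at most $(e^v-1)/M$. ∎

*Proof of Theorem* 2.2.1. *Upper bounds.* The zero estimate has risk at most $C$. Lemma A.1 with $S=\mathbb R$ and $\nu=m$, applied to all $l$ observations, shows together with (6) and (7) that Frees' estimate with $k=\lfloor l/2\rfloor$ has risk at most

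$$C\big(l^{-1/2}+(l^mh)^{-1/2}\big). \tag{9}$$

For $l<2m$ that estimate vanishes and (9) is trivial. This settles $t<2$, and Theorem 2.1.1 settles $t\ge2$.

*The lower bound $cl^{-1/2}$.* Apply Lemma A.3 with $g=a=u$ and $\eta=\eta_0$. For $h\le h_0$, Markov's inequality gives

$$\mathbb P\{\lambda(u+\eta_0\psi_\omega)-\lambda(u)\ge\Delta_0\}\ge3/4,\qquad\Delta_0=c_1\eta_0^m/2. \tag{10}$$

Fix one $\omega$ in this event and divide the segment from $u$ to $u+\eta_0\psi_\omega$ into $\lceil\sqrt l\rceil$ equal parts. At the ends of some part the loads differ by at least $\Delta_0/\lceil\sqrt l\rceil$. The $\chi^2$-divergence of these two pdfs is at most $2\eta_0^2/l\le1/(8l)$. Lemma A.2 gives $R\ge cl^{-1/2}$. It remains to prove $R\ge c\min\{1,\rho\}$.

*The case $m=1$.* Let $t+2h_0\le1$ and $\delta=\min\{1,(16lh)^{-1/2}\}$. Put

$$f=u+\delta\big(\mathbf 1_{(t,t+h]}-\mathbf 1_{(t+h,t+2h]}\big).$$

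Each $\lambda_n$ depends monotonically on the restriction of the pdf to $[0,t+h]$, and $\lambda_1$ increases by $\delta$. Thus $\lambda(f)\ge\lambda(u)+\delta$. The divergence is $2\delta^2h\le1/(8l)$, and Lemma A.2 applies.

*A stopped sum of waves for $m\ge2$.* Put $c_2=c_0/(96m)$ and let $C_1\ge1$ be a sufficiently large constant. We claim that $R\ge c_1J\eta^m/8$ whenever the integer $J\ge1$ and the number $0<\eta\le\eta_0$ satisfy

$$J\eta^2\le c_2,\qquad\eta^{m-1}\sqrt M\ge C_1,\qquad4Je^{2l\eta^2}\le\sqrt M. \tag{11}$$

Let $\omega_1,\dots,\omega_J$ be independent and uniform on $\Omega$. Define

$$f_0=u,\qquad a_j=u\,\mathbf 1\{|f_j-1|\le1/2\},\qquad f_{j+1}=f_j+\eta a_j\psi_{\omega_{j+1}}.$$

Once the value $f_j(x)$ has left $[1/2,3/2]$, it never changes again. Hence $a_j$ decreases in $j$, and $1/4\le f_j\le2$ on $[0,1]$. Since all frequencies are odd, induction gives $f_j(x+1/2)-1=1-f_j(x)$ for $0\le x\le1/2$. Therefore every $f_j$ has integral one and belongs to $\mathcal F$.

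Apply Lemma A.4 conditionally on $f_j$ at each step. Convexity of the distance, the triangle inequality and (11) give

$$\|\mathbb Ef_J^{\otimes l}-u^{\otimes l}\|\le Je^{2l\eta^2}M^{-1/2}\le1/4. \tag{12}$$

Next we show that few points are stopped. By (11), $M^{-1/2}\le\eta$, so

$$\mathbb E\|f_{j+1}-u\|_2^2\le\mathbb E\|f_j-u\|_2^2+2\eta\|\mathbb E\psi_\omega\|_2+\eta^2\le\mathbb E\|f_j-u\|_2^2+3\eta^2.$$

Since $u-a_J\le4(f_J-u)^2$, it follows that $\mathbb E\|u-a_J\|_1\le12J\eta^2\le c_0/(8m)$. Thus $\|u-a_J\|_1\le c_0/m$ with probability at least $7/8$. On this event, for every $j\le J$,

$$a_j^{*m}\ge a_J^{*m}\ge u^{*m}-m\|u-a_J\|_1\ge c_0\quad\text{on }(t,t+h].$$

Now apply Lemma A.3 conditionally at each step. On the event just described, the $J$ main terms add up to at least $c_1J\eta^m$. The sum of the moduli of the remainders has expectation at most $CJ\eta M^{-1/2}\le CJ\eta^m/C_1$. If $C_1$ is large, this sum is at most $c_1J\eta^m/2$ with probability at least $7/8$. Consequently

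$$\mathbb P\{\lambda(f_J)-\lambda(u)\ge c_1J\eta^m/2\}\ge3/4.$$

The claim follows from (12) and Lemma A.2.

*Choice of the parameters.* Let $c_3$ be a small constant. Suppose first that $l^{m-1}h>c_3$. Then $\rho\le Cl^{-1/2}$. This is immediate for $m=2$, and for $m\ge3$ it follows from $L\le\ln(e+l^{m-3}/c_3)$. In this case the bound $cl^{-1/2}$ suffices.

Now let $l^{m-1}h\le c_3$ and put $\eta_1=\min\{\eta_0,\sqrt{c_2}\}$. Choose

$$\eta^2=\eta_1^2/l,\quad J=\min\{l,\lfloor\sqrt M/8\rfloor\}\qquad\text{if }m=2,$$

$$\eta^2=\min\{\eta_1^2,L/(8l)\},\quad J=\lfloor c_2/\eta^2\rfloor\qquad\text{if }m\ge3.$$

In both cases $J\ge1$ for small $h_0$, the first condition in (11) holds, and $\eta^2\ge c/l$. Thus $\eta^{m-1}\sqrt M\ge c(l^{m-1}h)^{-1/2}$, which gives the second condition when $c_3$ is small.

For $m=2$ the third condition holds because $e^{2\eta_1^2}\le2$. For $m\ge3$ put $x=1/(l^2h)\ge1/c_3$. The left side of the third condition is at most $Cl(e+x)^{1/4}$, and its right side is at least $cl\sqrt x$. So it holds when $c_3$ is small.

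In both cases $J\eta^m\ge c\min\{1,\rho\}$, which completes the proof. ∎

*Proof of Corollary* 2.2.1. (a) For small $\varepsilon_0$, Theorem 2.2.1 shows that $R\le\varepsilon_0$ forces $\rho<1$. For $t<2$ this is the stated lower bound. For $t\ge2$ it gives $l>\ln(1/h)-2\ln l$, hence $3l>\ln(1/h)$. Sufficiency follows from the upper bound of the theorem.

(b) Sufficiency for Frees' estimate is (9). For necessity take $f=u$, so that $2c_0\le\lambda_m\le\lambda\le C$. By (a) we may assume $l\ge m$. If $k<m$, Frees' estimate of the load vanishes and has error at least $2c_0$. Otherwise its $m$th term has mean $\lambda_m$. The $m$th term for the empirical rf has mean at least $\lambda_m m!/m^m$, as one sees by keeping only the tuples of distinct indices.

In either estimate all terms are nonnegative, and a nonzero $m$th term is at least $1/(l^mh)$. Thus $\mathbb E\hat\lambda^2\ge c/(l^mh)$, and bounded risk requires $l^mh\ge c$.

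(c) The $n$th term of the load estimate derived from (3) is unbiased for $\lambda_n$ and has variance at most $2n\lambda_n/(lh)$. By (6), the risk is at most $C((lh)^{-1/2}+4^{-k})$.

Conversely, for $f=u$ the expected number of block sums in the slot, over all block lengths, is at most $lh\lambda$. If this is at most $1/2$, then with probability at least $1/2$ the estimate vanishes for all $k$ simultaneously. Its risk is then at least $c_0$. ∎

The next lemma uses truncation of likelihood ratios and high moments, as in the method of Refs.[6,7]. See also Ref.[13] for the corresponding trade-off for parities.

**Lemma A.5.** *Let $b=\log_2M\ge1$, $s\ge b$ and $p=\lceil(sb)^{1/3}\rceil$. For an on-line estimate with $s$ bits, let $P_0$ be the law of the output under $u$, and let $P_1$ be its mixture law under $u+\eta_0\psi_\omega$. Then*

$$\|P_1-P_0\|^2\le2^{25p}\,l/M.$$

*Proof.* By conditioning on the auxiliary randomness, it suffices to treat nonrandom maps and to compare the laws of $V_l$. We may assume $2^{25p}l<M$, so that $p\le b\le s$ and $l<M$. Put

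$$N=2^p,\qquad d=\lceil b/p\rceil,\qquad Q=2^{1+2s/p},\qquad\Lambda=Q^d.$$

Then $d\le2b/p\le2p\le N$ and $\log_2\Lambda\le(2b/p)(3s/p)\le6p$, that is, $\Lambda\le N^6$.

The *level* $j(i)$ of a time $i$ is the largest $j\le d$ such that $N^j$ divides $i$. Thus $j(0)=d$, and $j(i)<d$ for $1\le i\le l$. Put $\Lambda_i=Q^{d-j(i)}$.

All expectations in this proof are taken under $u$. Define functions of the state by $Z_0(\omega)=1$ and

$$\widetilde Z_i(\omega)=\mathbb E\big[Z_{i-1}(\omega)(1+\eta_0\psi_\omega(\tau_i))\mid V_i\big],\qquad Z_i(\omega)=\widetilde Z_i(\omega)\mathbf 1\{\widetilde Z_i(\omega)\le\Lambda_i\}.$$

Without truncation, this recursion gives the likelihood ratio of $V_i$ under $u+\eta_0\psi_\omega$. Hence $Z_i(\omega)$ is at most that ratio. Also $Z_i\le\Lambda_i\le\Lambda$ and $\widetilde Z_i\le2\Lambda$.

*Averages over a large set grow slowly.* Fix a nonempty set $B\subset\Omega$. Let $Y_i=1+|B|^{-1}\sum_{\omega\in B}Z_i(\omega)$, and define $\widetilde Y_i$ in the same way from $\widetilde Z_i$. Then

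$$Y_i\le\widetilde Y_i=\mathbb E[Y_{i-1}+W_i\mid V_i],\qquad W_i=\frac{\eta_0}{|B|}\sum_{\omega\in B}Z_{i-1}(\omega)\psi_\omega(\tau_i).$$

We have $|W_i|\le Y_{i-1}$. Independence and orthogonality give

$$\mathbb E[W_i\mid V_{i-1}]=0,\qquad\mathbb E[W_i^2\mid V_{i-1}]\le\Lambda^2/|B|. \tag{13}$$

Now use Jensen's inequality, the bound $Y_{i-1}\ge1$, and $(1+y)^p\le1+py+2^py^2$ for $|y|\le1$. This yields

$$\mathbb EY_i^p\le\mathbb E\widetilde Y_i^p\le\big(1+N\Lambda^2/|B|\big)\,\mathbb EY_{i-1}^p. \tag{14}$$

*Truncation removes little mass.* Let $i\ge1$ have level $j$, and let $i'$ be the largest multiple of $N^{j+1}$ below $i$. Then $i-i'<N^{j+1}$ and $Y_{i'}\le1+\Lambda_i/Q\le2\Lambda_i/Q$. Iterating (14) from $i'$, we obtain

$$\mathbb E\widetilde Y_i^p\le e\,(2\Lambda_i/Q)^p\qquad\text{if }|B|\ge N^{j+2}\Lambda^2. \tag{15}$$

For each state $v$ of positive probability, let $B_v$ be the set of $\omega$ with $\widetilde Z_i(\omega)>\Lambda_i$ on $\{V_i=v\}$. This set is nonrandom. If $|B_v|\ge N^{j+2}\Lambda^2$, then (15) with $B=B_v$ gives

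$$\mathbb P\{V_i=v\}\le e(2/Q)^p=e2^{-2s}.$$

All such states together have probability at most $e2^{-s}\le e/M$. Therefore

$$\mathbb E|B_{V_i}|\le N^{j+2}\Lambda^2+e\le2N^{j+2}\Lambda^2.$$

Let $\bar Z_i=M^{-1}\sum_\omega Z_i(\omega)$. Each truncated value is at most $2\Lambda$, so

$$\mathbb E\bar Z_{i-1}-\mathbb E\bar Z_i\le4N^{j+2}\Lambda^3/M.$$

At most $l/N^j$ of the times $1,\dots,l$ have level $j$. Summing over all times gives

$$1-\mathbb E\bar Z_l\le4dN^2\Lambda^3l/M.$$

*Conclusion.* Jensen's inequality and (13) with $B=\Omega$ give $\mathbb E\bar Z_i^2\le\mathbb E\bar Z_{i-1}^2+\Lambda^2/M$. The mixture likelihood ratio of $V_l$ is at least $\bar Z_l$, so $\|P_1-P_0\|\le\mathbb E(1-\bar Z_l)^+$. Consequently

$$\|P_1-P_0\|^2\le\mathbb E(1-\bar Z_l)^2\le2(1-\mathbb E\bar Z_l)+\frac{l\Lambda^2}M\le\frac{9N^{21}l}M\le\frac{N^{25}l}M.\qquad∎$$

*Proof of Theorem* 3.1.1. (a) Take $\varepsilon_0<\Delta_0/4$. By (10) and Lemmas A.2 and A.5, risk at most $\varepsilon_0$ requires $l>M2^{-25p}/16$. This gives the assertion.

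For (b) and (c), put $\delta=1/\lceil h^{-2}\rceil$. If every observation is moved by at most $\delta$, then $t_n$ moves by at most $n\delta$. Since $f^{*n}\le A$, the quantity $h^{-1}\mathbb P\{t<t_n\le t+h\}$ changes by at most $4An\delta/h\le4Anh$.

(b) Round the observations down to multiples of $\delta$. For each $n\le k$, store the sum of the current incomplete block and the number of completed block sums that fell into the slot. This takes $O(k\ln(kl/\delta))$ bits. The bias is at most $C(4^{-k}+k^2h)$. As in the proof of Corollary 2.2.1(c), the standard deviation is at most $C_k(lh)^{-1/2}$. Choose first $k$ and then $lh$ large in terms of $\varepsilon$.

(c) Store all rounded observations, which takes $O(l\ln(1/h))$ bits. At the end, add to them independent variables uniform on $[0,\delta]$. The resulting observations are i.i.d. with a pdf $\tilde f\in\mathcal F$, obtained by averaging $f$ over the cells of the grid. Moreover,

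$$|\lambda(\tilde f)-\lambda(f)|\le\sum_n\min\{4Anh,\,C4^{-n}\}\to0\qquad(h\to0)$$

uniformly in $f$. Apply the filtered estimate to these observations, with $l$ a sufficiently large multiple of $\ln(1/h)$. ∎

*Proof of Theorem* 3.2.1. We use Regev's theorem (Ref.[15], Theorem 4.1 of the arXiv version, with the factor $4\sqrt d$). It provides a constant $c_*$ with the following property. The lattice problem is solvable in randomized polynomial time if a polynomial-time test distinguishes, with nonnegligible advantage, the uniform pdf on $[0,1]$ from each of the pdfs

$$\sum_{j\in\mathbb Z}\beta^{-1/2}e^{-\pi(\omega x-j)^2/\beta}=\sum_{j\in\mathbb Z}e^{-\pi\beta j^2}e^{2\pi\mathrm ij\omega x}, \tag{16}$$

where $\omega$ is an integer, $1\le\omega\le2^{c_*d^2}$ and $1/16\le\beta<1/4$. We construct such a test.

Replace each observation, with probability $11/12$, by an independent uniform one. Under (16) the new pdf is

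$$g(x)=u(x)\sum_jw_je^{2\pi\mathrm ij\omega x},\qquad w_0=1,\quad w_j=e^{-\pi\beta j^2}/12\quad(j\ne0).$$

Here $\sum_jw_j\le1+\beta^{-1/2}/12\le4/3$. Put $q=\lceil t\rceil$ and multiply the observations by $\theta=t/q\in(2/3,1]$. Their pdf then belongs to $\mathcal F$, and their load is

$$\frac1h\int_q^{q+h/\theta}\sum_ng^{*n}(y)\,dy.$$

Under the uniform hypothesis the same holds with $g=u$.

For $j\ne j'$, the convolution of $u(x)e^{2\pi\mathrm ij\omega x}$ and $u(x)e^{2\pi\mathrm ij'\omega x}$ has modulus at most $1/(\pi\omega)$. Expanding the convolution powers and using (5), we obtain for $q\le y\le q+1$

$$\sum_ng^{*n}(y)-\sum_nu^{*n}(y)=\sum_nu^{*n}(y)\sum_{j\ne0}w_j^n\cos(2\pi j\omega y)+O(1/\omega).$$

Take $h=2^{-\lceil c_*d^2\rceil-d}$. Since $q$ is an integer, the cosine is at least $1-C|j|2^{-d}$ on the range of integration. The term $n=q+1$, $j=1$ has a coefficient bounded away from zero. Hence there are constants $\Delta_1>0$ and $\omega_0$ such that, for $\omega\ge\omega_0$ and large $d$, the load exceeds its value under the uniform hypothesis by at least $\Delta_1$.

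The latter value converges as $d\to\infty$. So a fixed rational threshold separates the two cases with margin $\Delta_1/4$. If $\varepsilon_0\le\Delta_1/8$, comparing the estimate with this threshold has error probability at most $1/4$ in either case.

To cover $\omega<\omega_0$, also compute the sample means of $\cos(2\pi\omega'x)$, $1\le\omega'<\omega_0$, from original observations. Their expectations vanish under the uniform hypothesis. Under (16), the expectation for $\omega'=\omega$ is at least $e^{-\pi/4}$. A constant number of observations thus gives a second test with error probability at most $1/8$.

Reject uniformity if either test does. For large $d$, the rejection probability is at most $3/8$ under the uniform pdf and at least $3/4$ under every pdf (16). The running time is polynomial in $d$, and Regev's theorem applies. ∎
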